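# A Gaussian state or channel is either anti-degradable or has no anti-degradable part

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distillable entanglement and quantum capacity can be bounded by removing the largest anti-degradable convex component of a state or channel. The reverse max-relative entropy of unextendible entanglement measures the size of this component. We determine it for all bosonic Gaussian states and channels on finitely many modes, with non-Gaussian components allowed. Unless the state or channel is itself anti-degradable, it has no anti-degradable component. The proof rests on a Hardy uncertainty principle for two families of quadratures, which need not commute within a family. This principle also gives a one-parameter test for Gaussian anti-degradability. For faithful Gaussian states, it locates the order beyond which the reverse sandwiched Rényi divergence to the anti-degradable set is infinite. A similar all-or-nothing law was recently found for separability. We show that the law fails at every level of the extendibility hierarchy in between: for each $k\ge3$, some additive noise channels are not $k$-extendible but have a $k$-extendible component. Moreover, a single entangled two-mode Gaussian state has $k$-extendible components for all $k$.

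## I. Introduction

### A. Background

Optical links are commonly modelled by bosonic Gaussian channels, and the entanglement they distribute by Gaussian states. It is therefore useful to know which finite-dimensional methods for bounding communication rates carry over to this setting.

One such method is convex decomposition. Lewenstein and Sanpera [2] studied the largest separable part of a state. Moroder, Curty and Lütkenhaus [3] used the largest two-extendible, or anti-degradable, part to bound one-way key rates. Decompositions into degradable and anti-degradable parts bound the quantum capacity and the one-way distillable entanglement [4], [5]. Zhu, Zhu and Wang [1] developed this approach through the *reverse max-relative entropy of unextendible entanglement*,
$$
\mathcal R_{\max,\rm ADG}(\rho)=\inf_{\tau\in\rm ADG}D_{\max}(\tau\|\rho),
$$
where ADG is the set of anti-degradable states. In finite dimensions they proved
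$$
E_{D,\to}(\rho)\le\big[1-2^{-\mathcal R_{\max,\rm ADG}(\rho)}\big]E_F(\omega),\tag{1}
$$
where $\omega$ is the state that remains once the anti-degradable part is squeezed out. They gave a channel version as well, and suggested an extension to continuous variables.

This raises the question of how much can be squeezed out of a Gaussian state. A full-rank state in finite dimensions always has an anti-degradable part, and thermal noise typically gives a Gaussian state full support. Covariance calculations alone do not settle the question, because the part removed need not be Gaussian. Non-Gaussian extensions are known to matter, since they improve the fidelity of $1\to2$ cloning of coherent states [10].

Lami, Khatri, Adesso and Wilde [6] characterized the $k$-extendible Gaussian states. Rippchen, Lami, Adesso and Berta [7] showed that the reverse Umegaki relative entropy of entanglement of a Gaussian state can be computed over Gaussian states. The closest result to ours is due to Shchukin and van Loock [8]: a Gaussian state that dominates a nonzero separable operator is separable. See also [9]. Separability survives filtering by either party, whereas extendibility can be destroyed by a filter on Bob's side. As we show below, the statement of [8] does not extend to $k$-extendibility in general.

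### B. Main contributions

Let $\Gamma_k$ be the largest weight of a $k$-extendible component, so that $\Gamma_2=2^{-\mathcal R_{\max,\rm ADG}}$. All systems have finitely many modes. For Gaussian states the picture is as follows.

| Free set | Can the free weight lie strictly between 0 and 1? | Source |
|---|---|---|
| Anti-degradable ($k=2$) | No | Theorem 5 |
| $k$-extendible, each $k\ge3$ | Yes | Theorem 8 |
| Separable | No | [8] |

The first row also holds for Gaussian channels (Corollary 6). For a faithful Gaussian state that is not anti-degradable, it determines the critical order of the reverse sandwiched Rényi divergence (Corollary 7).

Our main tool is Theorem 4. Suppose that two families of quadratures together span phase space, and that some state obeys Gaussian tail bounds on each family. Then a Gaussian state obeys the same bounds. For position and momentum this is the threshold in Hardy's uncertainty principle [11]. Earlier multidimensional versions treat a Gaussian bound on the Wigner function [12], or a wave function together with its image under a metaplectic operator [13] or an element of the oscillator semigroup [14]. Here the two families are arbitrary subspaces. They may overlap, and each may contain conjugate pairs. Both features occur in the extension problem.

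For the second row we construct non-Gaussian $1\to k$ cloners whose noise has lighter tails than that of the optimal Gaussian cloner. The relative gain does not shrink as $k$ grows. Hence one entangled Gaussian state has $\Gamma_k>0$ for every $k$, although it has no separable part (Corollary 10).

Section II proves the uncertainty principle. Section III applies it to anti-degradability, and Section IV treats $k\ge3$. Section V lists what remains open. Two lemmas are proved in the appendices.

## II. A Hardy uncertainty principle for two families of quadratures

### A. Preliminaries

A system of $N$ modes has quadratures $R=(x_1,p_1,\dots,x_N,p_N)$, with $x=\hat a+\hat a^\dagger$ and $p=-i(\hat a-\hat a^\dagger)$. Thus $[R_j,R_l]=2i\Omega_{jl}$, where $\Omega$ is the standard symplectic form. The Weyl operators $W(\eta)=e^{i\eta\cdot R}$ satisfy $W(\xi)W(\eta)W(\xi)=W(2\xi+\eta)$. The vacuum has covariance matrix $I$. Every covariance matrix obeys $V+i\Omega\ge0$, and every real symmetric solution of this inequality is the covariance matrix of a Gaussian state.

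A state $\rho_{AB}$ is *$k$-extendible* if some state on $AB_1\cdots B_k$ has all its $AB_j$ marginals equal to $\rho$. These states form a trace-norm closed set, because a sequence of extensions with convergent marginals is relatively compact. A channel is $k$-extendible if it equals every marginal of some channel $A\to B_1\cdots B_k$. For both states and channels, two-extendibility is the same as anti-degradability.

Let $\psi_r$ be a product of two-mode squeezed vacua with squeezing $r>0$, and put $\rho_r^{\mathcal N}=(\mathrm{id}\otimes\mathcal N)(\psi_r)$. The additive noise channel is
$$
\mathcal N_\nu(\sigma)=\int_{\mathbb C}\frac{d^2y}{\pi\nu}\,e^{-|y|^2/\nu}D(y)\sigma D(y)^\dagger ,
$$
where $D(y)$ displaces $\hat a$ by $y$. It acts on covariance matrices as $V\mapsto V+2\nu I$. We use two facts from [6].

* **(F1)** A channel $\mathcal N$ is $k$-extendible if and only if $\rho^{\mathcal N}_r$ is $k$-extendible for one, and hence every, $r>0$.
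* **(F2)** The channel $\mathcal N_\nu$ is $k$-extendible if and only if $\nu\ge1-1/k$.

**Definition 1.** The *$k$-extendible weights* of a state and of a channel are
$$
\begin{aligned}
\Gamma_k(\rho)&=\sup\{\lambda\ge0:\ \lambda\tau\le\rho\text{ for a $k$-extendible state }\tau\},\\
\Gamma_k(\mathcal N)&=\sup\{\lambda\ge0:\ \mathcal N-\lambda\mathcal M\text{ is completely positive for a $k$-extendible channel }\mathcal M\}.
\end{aligned}
$$

Neither $\tau$ nor $\mathcal M$ is assumed Gaussian. Applying the channels to $\psi_r$ shows that $\Gamma_k(\mathcal N)\le\Gamma_k(\rho_r^{\mathcal N})$. We take $\mathcal R_{\max,\rm ADG}=-\log\Gamma_2$ to be $+\infty$ when $\Gamma_2=0$. The convention in [1] assigns the value $0$ to this case.

For a state $\tau$, the spectral measure of $\xi\cdot R$ defines
$$
K_\tau(\xi)=\ln\operatorname{Tr}\big[\tau e^{\xi\cdot R}\big]\in(-\infty,+\infty],\qquad \xi\in\mathbb R^{2N}.
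$$
If $\rho$ is Gaussian with mean $m$ and covariance matrix $V$, then
$$
\tau\le C\rho\quad\Longrightarrow\quad K_\tau(\xi)\le\tfrac12\xi^TV\xi+m\cdot\xi+\ln C.\tag{2}
$$

The first lemma is a quantum form of exponential tilting. Derivatives of the Husimi function play a related role in [8].

**Lemma 1.** *The set on which $K_\tau$ is finite is convex. If $K_\tau$ is finite everywhere, then it is smooth and $\nabla^2K_\tau(\xi)+i\Omega\ge0$ for every $\xi$. In particular, it is then convex.*

**Proof.** Write $\chi(\eta)=\operatorname{Tr}[\tau W(\eta)]$. The outcome $X\in\mathbb R^{2N}$ of heterodyne detection has characteristic function $\chi(\eta)e^{-|\eta|^2/2}$. Hence $\xi\cdot X$ is distributed as the outcome of $\xi\cdot R$ plus independent Gaussian noise, and
$$
\mathbb E\,e^{\xi\cdot X}=e^{K_\tau(\xi)+|\xi|^2/2}.
$$
Hölder's inequality gives the first claim.

If $K_\tau$ is finite everywhere, then $M(\zeta)=e^{-\zeta^T\zeta/2}\,\mathbb E\,e^{\zeta\cdot X}$ is entire. It satisfies $M(\xi)=e^{K_\tau(\xi)}$ and $M(i\eta)=\chi(\eta)$.

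Fix $\xi$. The function $\Psi(z)=e^{z\,\xi\cdot R/2}\sqrt\tau$ is entire with values in the Hilbert–Schmidt operators, and
$$
\operatorname{Tr}\big[\Psi(\bar z)^\dagger W(\eta)\Psi(z)\big]=M(z\xi+i\eta).
$$
Indeed, both sides are entire in $z$, and they agree for imaginary $z$ by the Weyl relation. At $z=1$ this says that the state $\Psi(1)\Psi(1)^\dagger/M(\xi)$ has characteristic function $M(\xi+i\eta)/M(\xi)$. Its covariance matrix is therefore $\nabla^2K_\tau(\xi)$, which proves the inequality. Taking real parts gives convexity. ∎

### B. The uncertainty principle

We describe two families of quadratures by real linear maps $T_j:\mathbb R^{n_j}\to\mathbb R^{2N}$, $j=1,2$. For real symmetric matrices $V_1,V_2$, consider the tail bounds
$$
K(T_jx)\le\tfrac12x^TV_jx+o(|x|^2)\quad\text{as }|x|\to\infty,\qquad j=1,2.\tag{3}
$$
Set $T=(T_1\ \,T_2)$, $\mathsf V=V_1\oplus V_2$ and $\Sigma=T^T\Omega T$. For any antisymmetric matrix $\Sigma$ with this block structure, write
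$$
\Sigma_\theta=\begin{pmatrix}\cos\theta\,\Sigma_{11}&\sin\theta\,\Sigma_{12}\\ \sin\theta\,\Sigma_{21}&-\cos\theta\,\Sigma_{22}\end{pmatrix}.
$$
The following condition links tail bounds to covariance matrices:
$$
\mathsf V+i\Sigma_\theta\ge0\qquad\text{for all }\theta\in[0,\pi/2].\tag{4}
$$

**Proposition 2.** *Let $K:\mathbb R^{2N}\to\mathbb R$ be smooth, with $\nabla^2K+i\Omega\ge0$ everywhere. Then (3) implies (4).*

**Proof.** As in the classical proof of Hardy's theorem, we use a Phragmén–Lindelöf argument at the critical growth rate. We apply it along holomorphic spirals whose real parts lie in $\operatorname{ran}T_1$ on one edge of a strip and in $\operatorname{ran}T_2$ on the other.

Fix $a\in\mathbb C^{n_1}$ and $b\in\mathbb C^{n_2}$. By continuity we may assume $\theta>0$. Choose $\beta\in\mathbb R$ with $\cos\theta=-\tanh\beta$ and $\sin\theta=1/\cosh\beta$, and define
$$
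v=\frac{e^{-\beta}T_1a+T_2b}{2\cosh\beta},\qquad w=\frac{e^{\beta}T_1a-T_2b}{2\cosh\beta}.
$$
Then $v+w=T_1a$ and $e^\beta v-e^{-\beta}w=T_2b$. Let $h(\zeta)=\zeta^\dagger i\Omega\zeta$, so that $h(\bar\zeta)=-h(\zeta)$. For $z=s+it$, put
$$
\zeta_\phi(z)=e^{-i\pi z/2}\big(e^{i\phi+\beta z}v+e^{-i\phi-\beta z}\bar w\big),
$$
$$
U(z)=\int_0^{2\pi}\Big[K\big(\zeta_\phi(z)+\overline{\zeta_\phi(z)}\big)+h\big(\zeta_\phi(z)\big)\Big]\frac{d\phi}{2\pi}.
$$
Applying $\partial_z\partial_{\bar z}$ to the integrand gives $(\zeta_\phi')^\dagger(\nabla^2K+i\Omega)\zeta_\phi'\ge0$. Thus $U$ is smooth and subharmonic.

By convexity and (3), $K(\xi)\le C(1+|\xi|^2)$ on $\operatorname{ran}T$. This subspace contains $\zeta_\phi+\bar\zeta_\phi$. Hence
$$
U(s+it)\le C'e^{\pi t}\qquad(0\le s\le1,\ t\ge0).\tag{5}
$$

On the two edges of the strip, with $\varphi=\phi+\beta t$, we have
$$
\zeta_\phi+\bar\zeta_\phi=
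\begin{cases}
2e^{\pi t/2}\,T_1\operatorname{Re}(e^{i\varphi}a),&z=it,\\
2e^{\pi t/2}\,T_2\operatorname{Re}(-ie^{i\varphi}b),&z=1+it.
\end{cases}
$$
Apply (3) and average over $\phi$. As $t\to+\infty$,
$$
\begin{aligned}
U(it)&\le e^{\pi t}\big[a^\dagger V_1a+h(v)-h(w)+o(1)\big],\\
U(1+it)&\le e^{\pi t}\big[b^\dagger V_2b+e^{2\beta}h(v)-e^{-2\beta}h(w)+o(1)\big].
\end{aligned}
$$
Substituting the definitions of $v$ and $w$ gives
$$
\begin{aligned}
&(1+e^{2\beta})h(v)-(1+e^{-2\beta})h(w)\\
&\qquad=\cos\theta\,\big[h(T_1a)-h(T_2b)\big]+2\sin\theta\operatorname{Re}\big[(T_1a)^\dagger i\Omega\,T_2b\big].
\end{aligned}
$$
With $y=a\oplus b$ and $q=y^\dagger(\mathsf V+i\Sigma_\theta)y$, we obtain
$$
U(it)+U(1+it)\le(q+o(1))\,e^{\pi t}.\tag{6}
$$

Suppose that $q<0$. Let $f(t)=\int_0^1U(s+it)\sin(\pi s)\,ds$. Using $U_{tt}\ge-U_{ss}$ and integrating by parts twice, we find
$$
f''-\pi^2f\ge-\pi\big[U(it)+U(1+it)\big].
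$$
By (6), the function $g=e^{-\pi t}f$ satisfies $g''+2\pi g'\ge\varepsilon$ for some $\varepsilon>0$ and all large $t$. Integrating $(e^{2\pi t}g')'\ge\varepsilon e^{2\pi t}$ gives $\liminf_{t\to\infty} g'\ge\varepsilon/2\pi$. So $g\to+\infty$, which contradicts (5). Hence $q\ge0$. ∎

The next lemma turns the family (4) into a single matrix inequality. Its proof is in Appendix A. It is similar in spirit to Ando's characterization of the numerical radius [15] and to the one-parameter formula for the real stability radius [16].

**Lemma 3.** *Let $\mathsf V=V_1\oplus V_2$ be real symmetric and let $\Sigma$ be real antisymmetric. If (4) holds, then $G+i\Sigma\ge0$ for some real symmetric $G$ with diagonal blocks $V_1$ and $V_2$.*

**Theorem 4.** *Suppose that $\operatorname{ran}T_1+\operatorname{ran}T_2=\mathbb R^{2N}$. The following are equivalent.*

1. *There is a state $\tau$ such that $K_\tau$ is finite on $\operatorname{ran}T_1\cup\operatorname{ran}T_2$ and satisfies (3).*
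2. *Condition (4) holds.*
3. *There is a real symmetric $\gamma$ with $\gamma+i\Omega\ge0$ and $T_j^T\gamma T_j\le V_j$ for $j=1,2$.*

**Proof.** Assume 1. The convex hull of the two ranges is $\mathbb R^{2N}$, so $K_\tau$ is finite everywhere by Lemma 1. Lemma 1 and Proposition 2 then give 2.

Assume 2 and take $G$ from Lemma 3. Since $G\ge0$, the space $\ker T$ and its $G$-orthogonal complement together span $\mathbb R^{n_1+n_2}$. So $T$ has a real linear right inverse $P$ whose range is $G$-orthogonal to $\ker T$. Put $\gamma=P^TGP$. Then
$$
\gamma+i\Omega=P^T(G+i\Sigma)P\ge0 .
$$
For every real $y$, the decomposition $y=PTy+(y-PTy)$ is $G$-orthogonal. Therefore $T^T\gamma T\le G$, and the diagonal blocks give 3.

Finally, 3 implies 1 by taking the centered Gaussian state with covariance matrix $\gamma$. ∎

**Remark 1.** For one mode with the families $\{x\}$ and $\{p\}$, condition (4) says that $V_1,V_2>0$ and $V_1V_2\ge1$. This is Hardy's threshold. Theorem 4 concerns only the threshold and does not classify the states that attain it.

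## III. Applications on anti-degradability

### A. Gaussian states

**Theorem 5.** *Let $\rho_{AB}$ be a Gaussian state with covariance matrix $V$. The following are equivalent.*

1. *$\Gamma_2(\rho)>0$.*
2. *For every $\theta\in[0,\pi/2]$,*
$$
\begin{pmatrix}V+i\cos\theta\,\Omega_{AB}&i\sin\theta\,(\Omega_A\oplus0_B)\\ i\sin\theta\,(\Omega_A\oplus0_B)&V-i\cos\theta\,\Omega_{AB}\end{pmatrix}\ge0.\tag{7}
$$
3. *$\rho$ is anti-degradable.*

*In particular, $\mathcal R_{\max,\rm ADG}(\rho)\in\{0,+\infty\}$.*

**Proof.** Let $E$ be a copy of $B$. Let $T_1$ and $T_2$ be the inclusions of the phase spaces of $AB$ and $AE$ into that of $ABE$, and take $V_1=V_2=V$. Then (4) is exactly (7).

Assume 1. There is a state $\omega_{ABE}$ whose marginals on $AB$ and $AE$ are both at most $C\rho$. By (2), $K_\omega$ satisfies the first condition of Theorem 4. This gives 2.

Assume 2. Theorem 4 supplies a covariance matrix $\gamma_{ABE}$ for which
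$$
\Delta_1=V-\gamma_{AB}\ge0,\qquad \Delta_2=V-\gamma_{AE}\ge0.
$$
These two matrices have the same $A$ block. Take centered classical Gaussian vectors $(X_A,X_B)$ and $(X_A,X_E)$ with covariances $\Delta_1$ and $\Delta_2$. Couple them so that $X_B$ and $X_E$ are conditionally independent given $X_A$, and let $\Delta\ge0$ be the joint covariance.

Then $\gamma+\Delta+i\Omega\ge0$, and the $AB$ and $AE$ blocks of $\gamma+\Delta$ both equal $V$. Let $(m_A,m_B)$ be the mean of $\rho$. The Gaussian state with covariance matrix $\gamma+\Delta$ and mean $(m_A,m_B,m_B)$ is a two-extension of $\rho$. This gives 3.

Finally, 3 implies $\Gamma_2(\rho)=1$. ∎

**Remark 2.** The criterion for two-extendibility in [6] involves an auxiliary matrix, which (7) replaces by one angle. At $\theta=0$, condition (7) is the uncertainty relation. At $\theta=\pi/2$ it reads $V+i(\Omega_A\oplus0_B)\ge0$. By [6], these two conditions suffice when $B$ is a single mode. They do not suffice for the Werner–Wolf bound entangled state on $2+2$ modes [6], so the intermediate angles are needed.

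### B. Gaussian channels

**Corollary 6.** *Let $\mathcal N$ be a Gaussian channel. If $\mathcal N=\lambda\mathcal A+(1-\lambda)\mathcal S$ for some $\lambda\in(0,1]$, some anti-degradable channel $\mathcal A$ and some channel $\mathcal S$, then $\mathcal N$ is anti-degradable. Hence $\Gamma_2(\mathcal N)\in\{0,1\}$.*

**Proof.** The state $\rho^{\mathcal N}_r$ is Gaussian, and $\Gamma_2(\rho_r^{\mathcal N})\ge\lambda>0$. It is anti-degradable by Theorem 5, and then so is $\mathcal N$ by (F1). ∎

**Remark 3.** A Gaussian state that is not anti-degradable is therefore its own ADG-squeezed state, and the right-hand side of (1) reduces to $E_F(\rho)$. In the same way, the channel bound of [1] reduces to the bound from degradable extensions of $\mathcal N$ itself. This holds however close the state or channel is to being anti-degradable. For the qubit depolarizing channel, by contrast, the anti-degradable weight rises continuously from $0$ to $1$ [1].

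### C. Extending the method to reverse Rényi divergences

Let $\rho$ be faithful, let $\alpha>1$, and put $s=1-1/\alpha$. If $\tau=\rho^{s/2}X\rho^{s/2}$ for a bounded $X\ge0$, the sandwiched Rényi divergence is $D_\alpha(\tau\|\rho)=\frac1{\alpha-1}\log\operatorname{Tr}X^\alpha$. Otherwise it is $+\infty$.

A faithful Gaussian state is the Gibbs state of a quadratic Hamiltonian. The state $\rho_s=\rho^s/\operatorname{Tr}\rho^s$ is the Gibbs state at $1/s$ times the original temperature.

**Corollary 7.** *Let $\rho_{AB}$ be a faithful Gaussian state that is not anti-degradable, and let $s_*=\sup\{s\in(0,1]:\rho_s\in\mathrm{ADG}\}$. Then $0<s_*<1$, and*
$$
\inf_{\tau\in\rm ADG}D_\alpha(\tau\|\rho)\ \begin{cases}<\infty,&1<\alpha<(1-s_*)^{-1},\\ =\infty,&\alpha>(1-s_*)^{-1}.\end{cases}
$$

**Proof.** In the Williamson basis of $\rho$, the covariance matrix of $\rho_s$ is diagonal with entries $\coth(s\beta_j/2)$, where $\beta_j>0$. It is continuous and decreasing in $s$, and its smallest eigenvalue diverges as $s\to0$. By (7), $\rho_s$ is anti-degradable exactly when $s\le s_*$, and $0<s_*<1$.

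Let $s=1-1/\alpha$. If $s<s_*$, take $\tau=\rho_{s_*}$. Then $X$ is proportional to the trace-class operator $\rho^{s_*-s}$, so the divergence is finite.

Conversely, suppose that $D_\alpha(\tau\|\rho)<\infty$ for some anti-degradable $\tau$. Then $\tau\le\|X\|\rho^s$, so $\Gamma_2(\rho_s)>0$. Theorem 5 gives $s\le s_*$. ∎

## IV. Applications on $k$-extendibility

For the additive noise channel, define
$$
\nu_k=\inf\{\nu>0:\Gamma_k(\mathcal N_\nu)>0\}.
$$
If $\nu'>\nu$, comparing the noise densities shows that $\mathcal N_{\nu'}-(\nu/\nu')\mathcal N_\nu$ is completely positive. So the weight is positive for every $\nu>\nu_k$. Corollary 6 and (F2) give $\nu_2=1/2$. An all-or-nothing law at level $k$ would give $\nu_k=1-1/k$.

**Theorem 8.** *There is an absolute constant $\delta\in(0,1)$ such that, for every $k\ge3$,*
$$
\frac12<\Big[4-\Big(\frac{k-2}{k-1}\Big)^2\Big]^{-1/2}\le\ \nu_k\ \le(1-\delta)\Big(1-\frac1k\Big).\tag{8}
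$$
*In particular, for $(1-\delta)(1-1/k)<\nu<1-1/k$ and every $r>0$,*
$$
0<\Gamma_k(\mathcal N_\nu)\le\Gamma_k(\rho_r^{\mathcal N_\nu})<1 .
$$

The upper bound uses the standard optical cloning circuit [17] with a non-Gaussian ancilla. Cerf et al. [10] used such ancillas to improve the cloning fidelity. We choose ours to control the tails of the noise, by means of the following lemma, which is proved in Appendix B. The dot product below is bilinear.

**Lemma 9.** *There is an absolute constant $\kappa\in(\frac12,1)$ with the following property. Let $e_1,\dots,e_k\in\mathbb R^m$, $m\ge2$, be unit vectors with $|e_j\cdot e_l|\le\frac12$ for $j\ne l$. Then there is a nonzero entire function $F$ on $\mathbb C\times\mathbb C^m$ such that, for every $j$,*
$$
\int|F(z,w)|^2\,e^{-|z|^2-|w|^2+\kappa|\bar z+e_j\cdot w|^2}\,d^2z\,d^{2m}w<\infty .\tag{9}
$$

For comparison, the vacuum $F=1$ satisfies (9) only when $\kappa<\frac12$.

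**Proof of Theorem 8.** *Upper bound.* Let $e_1,\dots,e_k\in\mathbb R^{k-1}$ be the unit vectors of a regular simplex, so that $e_j\cdot e_l=-1/(k-1)$ for $j\neq l$. Lemma 9 applies because $k\ge3$.

Take an input mode $\hat c$, an ancilla mode $\hat a$, and $k-1$ further ancilla modes $\hat b=(\hat b_1,\dots,\hat b_{k-1})$. Define
$$
\hat c_j=\hat c+\sqrt{1-1/k}\,\big(\hat a^\dagger+e_j\cdot\hat b\big),\qquad j=1,\dots,k .
$$
These operators satisfy $[\hat c_j,\hat c_l]=0$ and $[\hat c_j,\hat c_l^\dagger]=\delta_{jl}$. They are therefore output modes of a Gaussian unitary, and any ancilla state defines a channel from one mode to $k$ modes.

The operator $\hat a^\dagger+e_j\cdot\hat b$ is normal. Let $Y_j$ be a complex random variable with its spectral distribution in the ancilla state. The characteristic function of the $j$th output is the product of those of the input and of $\sqrt{1-1/k}\,Y_j$. So the $j$th marginal channel is a random displacement by $\sqrt{1-1/k}\,Y_j$.

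By (9), $F$ belongs to the Bargmann space. Prepare the ancillas in the corresponding pure state. Its heterodyne outcome $(z,w)$ has density proportional to $|F(\bar z,\bar w)|^2e^{-|z|^2-|w|^2}$. Since $e_j$ is real, $|\bar z+e_j\cdot w|$ is unchanged when $(z,w)$ is conjugated. Hence (9) gives $\mathbb E\,e^{\kappa|\bar z+e_j\cdot w|^2}<\infty$.

The heterodyne variable $\bar z+e_j\cdot w$ is distributed as $Y_j+Z$, where $Z$ is an independent circular Gaussian variable with $\mathbb E|Z|^2=1$. A Gaussian integral gives
$$
\mathbb E\,e^{\kappa|y+Z|^2}=(1-\kappa)^{-1}e^{\kappa|y|^2/(1-\kappa)}.
$$
Define $\delta$ by $1-\delta=(1-\kappa)/\kappa$, and put $\nu_0=(1-\delta)(1-1/k)$. Now permute the $k$ outputs uniformly at random. Every marginal becomes a random displacement with the same law $\mu$, and
$$
\int e^{|y|^2/\nu_0}\,d\mu(y)<\infty .
$$

Finally, apply $\mathcal N_\varepsilon$ to each output. The resulting marginal $\mathcal M$ is $k$-extendible. By the Cauchy–Schwarz inequality,
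$$
\frac{|x|^2}{\nu_0+\varepsilon}\le\frac{|x-y|^2}{\varepsilon}+\frac{|y|^2}{\nu_0}.
$$
So the displacement density of $\mathcal M$ satisfies
$$
\int\frac{e^{-|x-y|^2/\varepsilon}}{\pi\varepsilon}\,d\mu(y)\le\frac{e^{-|x|^2/(\nu_0+\varepsilon)}}{\pi\varepsilon}\int e^{|y|^2/\nu_0}\,d\mu(y).
$$
Thus $\mathcal N_{\nu_0+\varepsilon}-\lambda\mathcal M$ is completely positive for some $\lambda>0$. Since $\varepsilon>0$ is arbitrary, $\nu_k\le\nu_0$.

*Lower bound.* Suppose that $\Gamma_k(\mathcal N_\nu)>0$. We may assume $\nu\le1$. For each $r$ there is a state $\omega$ on $AB_1\cdots B_k$ whose $AB_j$ marginals are all at most $C\rho_r^{\mathcal N_\nu}$. With $\sigma_z=\operatorname{diag}(1,-1)$, the covariance matrix of $\rho_r^{\mathcal N_\nu}$ is
$$
V=\begin{pmatrix}\cosh2r\;I&\sinh2r\;\sigma_z\\ \sinh2r\;\sigma_z&(\cosh2r+2\nu)I\end{pmatrix}.
$$
By (2) and Lemma 1, $K_\omega$ is finite everywhere and convex.

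Let $\iota_j$ be the inclusion of the phase space of $AB_j$. Take $T_1=\iota_1$ and $T_2=\frac1{k-1}\sum_{j\ge2}\iota_j$. Convexity gives (3) with $V_1=V_2=V$, so (4) holds by Proposition 2. In terms of the one-mode form $\Omega$,
$$
\Sigma_{11}=\Omega\oplus\Omega,\qquad\Sigma_{12}=\Sigma_{21}=\Omega\oplus0,\qquad\Sigma_{22}=\Omega\oplus\frac{\Omega}{k-1}.
$$
Choose a unit vector $b\in\mathbb C^2$ with $i\Omega b=-b$. Restrict both blocks of (4) to multiples of $(-\sigma_zb,b)$. The form $V$ takes the value $2\nu+2e^{-2r}$ on this vector, and $\sigma_z\Omega\sigma_z=-\Omega$. Letting $r\to\infty$ and writing $u=(k-2)/(k-1)$, we obtain
$$
\begin{pmatrix}2\nu&\sin\theta\\ \sin\theta&2\nu-u\cos\theta\end{pmatrix}\ge0 .
$$
At $\cos\theta=u\nu$ the determinant is $(4-u^2)\nu^2-1$. This proves the lower bound.

For the last assertion, let $\nu<1-1/k$. By (F1) and (F2), the state $\rho_r^{\mathcal N_\nu}$ is not $k$-extendible. A state of weight $1$ is a trace-norm limit of $k$-extendible states and hence is $k$-extendible. So $\Gamma_k(\rho_r^{\mathcal N_\nu})<1$. ∎

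**Corollary 10.** *Let $1-\delta\le\nu<1$ and $r>0$. The two-mode Gaussian state $\rho_r^{\mathcal N_\nu}$ has a nonzero $k$-extendible component for every $k$, but it has no nonzero separable component.*

**Proof.** Theorem 8 gives the components for $k\ge3$, and a three-extendible component is also two-extendible. By (F1) and (F2), the state is not $k$-extendible for large $k$, so it is entangled. An entangled Gaussian state dominates no nonzero separable operator [8]. ∎

**Remark 4.** This cannot happen in finite dimensions. There, the $k$-extendible states supported on $\operatorname{supp}\rho$ form nested compact sets. If all of them are nonempty, their intersection contains a separable state, and $\rho$ dominates a positive multiple of it.

**Remark 5.** The equivalence of conditions 1 and 3 in Theorem 4 fails for three families. For $k=3$ and $\nu_3<\nu<2/3$, an extension of a three-extendible component obeys the tail bounds of $\rho_r^{\mathcal N_\nu}$ on $AB_1$, $AB_2$ and $AB_3$. A covariance matrix below all three bounds would give a three-extension of that state, by the coupling in the proof of Theorem 5. No such extension exists.

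## V. Concluding remarks

The reverse max-relative entropy of unextendible entanglement takes only the values $0$ and $+\infty$ on Gaussian states, and the same holds for Gaussian channels. An exact convex decomposition of a Gaussian state or channel therefore cannot use an anti-degradable part, unless the whole is already anti-degradable. This rigidity comes from a Hardy uncertainty principle that holds for two families of quadratures and fails for three.

Two questions are left open. The first is the exact value of $\nu_k$ for $k\ge3$. We have shown, for example, that $2/\sqrt{15}\le\nu_3<2/3$ and $1/\sqrt3\le\sup_k\nu_k<1$, but our construction gives no useful numerical value for $\delta$. The second is whether the divergence in Corollary 7 is finite at the critical order itself.

## Appendix A. Proof of Lemma 3

Let $S=I_{n_1}\oplus(-I_{n_2})$. For a matrix $M$, write $M_d=(M+SMS)/2$ and $M_o=(M-SMS)/2$ for its block-diagonal and block-off-diagonal parts. Then
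$$
\Sigma_\theta=\cos\theta\,S\Sigma_d+\sin\theta\,\Sigma_o .
$$

Consider the convex cone of Hermitian matrices $P+C$, where $P\ge0$ and $C$ is real symmetric with $C_d=0$. It is closed, because $\operatorname{Tr}(P+C)=\operatorname{Tr}P$ controls the norm of $P$. We must show that it contains $\mathsf V+i\Sigma$.

Suppose that it does not. By separation there is a matrix $Z+iA\ge0$, with $Z$ real symmetric and block diagonal and $A$ real antisymmetric, such that
$$
\operatorname{Tr}[Z\mathsf V]-\operatorname{Tr}[A\Sigma]<0 .
$$
After adding a small multiple of $I$, we may assume $Z>0$. Congruence by $Z^{1/2}$ preserves (4), since $Z^{1/2}$ commutes with $S$. So we may assume $Z=I$. Then $\|A\|\le1$, and
$$
\operatorname{Tr}\mathsf V<\|\Sigma\|_1.\tag{A1}
$$

If the total dimension is odd, append a zero row and column to $\mathsf V$ and $\Sigma$ in the second block. This preserves both (4) and (A1). The real normal form of $\Sigma$ now gives a real antisymmetric $J$ with $J^2=-I$ and $\operatorname{Tr}[J\Sigma]=\|\Sigma\|_1$. The block-diagonal and block-off-diagonal parts of $J^2=-I$ read
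$$
J_d^2+J_o^2=-I,\qquad J_dJ_o=-J_oJ_d .
$$
Hence $0\le-J_d^2\le I$, and $J_d^2$ commutes with $S$, $J_d$ and $J_o$. Write the spectral decomposition as
$$
-J_d^2=\sum_\theta\cos^2\theta\;\Pi_\theta ,
$$
with finitely many $\theta\in[0,\pi/2]$. Define
$$
D_\theta=\frac{J_d\Pi_\theta}{\cos\theta},\qquad O_\theta=\frac{J_o\Pi_\theta}{\sin\theta}.
$$
When a denominator vanishes, so does its numerator, and we set that matrix to $0$.

The matrices $iSD_\theta$ and $iO_\theta$ are Hermitian contractions supported on the range of $\Pi_\theta$. They commute, because $O_\theta$ anticommutes with both $S$ and $D_\theta$. Therefore
$$
\begin{aligned}
0\le Y_\theta&:=(\Pi_\theta+iSD_\theta)(\Pi_\theta+iO_\theta)\\
&\phantom{:}=\Pi_\theta-SD_\theta O_\theta+i(SD_\theta+O_\theta).
\end{aligned}
$$
The term $SD_\theta O_\theta$ is block off-diagonal, so its trace against $\mathsf V$ is zero. Using (4), we obtain
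$$
\begin{aligned}
0\le\operatorname{Tr}\big[Y_\theta(\mathsf V+i\Sigma_\theta)\big]
&=\operatorname{Tr}[\Pi_\theta\mathsf V]-\operatorname{Tr}[J_d\Pi_\theta\Sigma_d]-\operatorname{Tr}[J_o\Pi_\theta\Sigma_o]\\
&=\operatorname{Tr}[\Pi_\theta\mathsf V]-\operatorname{Tr}[J\Pi_\theta\Sigma].
\end{aligned}
$$
Summing over $\theta$ gives $\operatorname{Tr}\mathsf V\ge\|\Sigma\|_1$, which contradicts (A1). ∎

## Appendix B. Proof of Lemma 9

We use the following case of the Hörmander–Bombieri existence theorem.

**Lemma 11** ([18, Theorem 4.4.4]). *If $\varphi:\mathbb C^n\to\mathbb R$ is continuous and plurisubharmonic, then there is an entire function $F$ with $F(0)=1$ and*
$$
\int|F(\zeta)|^2e^{-\varphi(\zeta)}(1+|\zeta|^2)^{-3n}\,d^{2n}\zeta<\infty .
$$

It remains to construct a suitable weight $\varphi$. A constant is called absolute if it does not depend on $k$, $m$ or the vectors $e_j$.

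*Step 1: a plurisubharmonic function that is negative at every $e_j$.* For $y\in\mathbb C^m\setminus\{0\}$, put
$$
y_j=e_j\cdot y,\qquad y_j^\perp=y-y_je_j,\qquad t_j=|y_j^\perp|^2/|y|^2 .
$$
For $j\ne l$ we have
$$
|y_j|^2+|y_l|^2\le(1+|e_j\cdot e_l|)\,|y|^2\le\tfrac32|y|^2 .
$$
So the cones $\{t_j<\frac14\}$ are pairwise disjoint.

Fix a smooth function $\chi:[0,1]\to[0,1]$ that equals $1$ on $[0,\frac18]$ and $0$ on $[\frac15,1]$. For $0<c\le\frac12$, define
$$
u(y)=\begin{cases}|y|\,t_j^{\,c\chi(t_j)}-c\,\chi(t_j)\operatorname{Re}y_j,&t_j<\frac14\text{ for some }j,\\ |y|,&\text{otherwise},\end{cases}
$$
with $u(0)=0$. This function is continuous and positively homogeneous of degree one. It satisfies $|u(y)|\le2|y|$ and $u(e_j)=-c$. We check that it is plurisubharmonic for a small absolute $c$.

* Where every $t_j>\frac15$, we have $u=|y|$, which is plurisubharmonic.
* Where $t_j<\frac18$, we have
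$$
u=\exp\big[(1-2c)\ln|y|+2c\ln|y_j^\perp|\big]-c\operatorname{Re}y_j .
$$
This is the exponential of a plurisubharmonic function plus a pluriharmonic function.
* Where $\frac1{16}<t_j<\frac14$, homogeneity lets us work at $|y|=1$. The Levi form of $|y|$ is at least $\frac14I$ there. The difference $u-|y|$ is a smooth function of $c$, $|y|^2$, $\operatorname{Re}y_j$ and $\operatorname{Im}y_j$. That function does not depend on $k$, $m$ or the $e_j$, and it vanishes at $c=0$. By compactness and the chain rule, the Levi form of $u-|y|$ has operator norm at most $Lc$ for an absolute $L$. We fix $c\le\min\{\frac12,\frac1{4L}\}$.
* At the origin, the sub-mean inequality holds because the average of $u(e^{i\phi}y)$ over $\phi$ is nonnegative.

These cases cover $\mathbb C^m$, so $u$ is plurisubharmonic.

*Step 2: the weight.* For $(z,w)\in\mathbb C\times\mathbb C^m$, let $\varrho^2=|z|^2+|w|^2$ and
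$$
P_j=\varrho^2-\tfrac12|\bar z+w_j|^2=\tfrac12|\bar z-w_j|^2+|w_j^\perp|^2\ge\tfrac12|w-\bar ze_j|^2 .
$$
Suppose that $\varrho=1$ and $P_j\le p$. Then $|w-\bar ze_j|\le\sqrt{2p}$. It follows that $\big||z|^2-\frac12\big|\le\sqrt p$, and hence
$$
|zw-\tfrac12e_j|\le3\sqrt p .
$$
Near $\frac12e_j$, the function $u$ is a fixed continuous function of $y_j$ and $|y_j^\perp|$, and $u(\frac12e_j)=-c/2$. So there is an absolute $p\in(0,1)$ such that $u(zw)\le-c/4$ whenever $\varrho=1$ and $P_j\le p$. On the rest of the unit sphere, $P_j>p$ and $u(zw)\le2|z||w|\le1$.

Define $\varphi(z,w)=\frac p2\,u(zw)$. It is continuous and plurisubharmonic, because $(z,w)\mapsto zw$ is holomorphic. Both $P_j$ and $\varphi$ are positively homogeneous of degree two. With $\eta=pc/8$, the two cases above therefore give
$$
P_j-\varphi\ge\eta\varrho^2\qquad\text{everywhere, for every }j .
$$

*Step 3: the entire function.* Set $\kappa=\frac12+\frac\eta4$, which is absolute and lies in $(\frac12,1)$. Since $|\bar z+w_j|^2\le2\varrho^2$,
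$$
-\varrho^2+\kappa|\bar z+w_j|^2\le-P_j+\tfrac\eta2\varrho^2\le-\varphi-\tfrac\eta2\varrho^2 .
$$
Take $F$ from Lemma 11 for the weight $\varphi$ on $\mathbb C^{m+1}$. The factor $e^{-\eta\varrho^2/2}$ is at most a constant times $(1+\varrho^2)^{-3(m+1)}$. Hence (9) holds for every $j$. ∎
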